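\documentclass[11pt,onecolumn]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\def\myparagraph#1{\vspace{2pt}\noindent{\bf #1~~}}
\def\calQ{{\cal Q}}
\def\TT{{\mathbb T}}
\def\MF{{\rm MF}}
\def\eps{\varepsilon}
\def\toward{\triangleright}

\begin{document}

\title{\Large\bf Subquadratic minimization of sums of $k$-submodular functions\\ with bounded arity and small integer values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study exact minimization of a sum of $k$-submodular terms, where each term depends on a bounded number of variables and is given by a table of integers. For $k\ge 3$ such sums are minimized by linear programming, and flow algorithms have been developed for special terms.

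We give a deterministic flow algorithm for all such sums. Let $N$ be the total number of occurrences of variables and $U$ a bound on the range of each term. For fixed $k$ the algorithm takes $N^{3/2+o(1)}\sqrt U\log U$ time, which is subquadratic whenever $U\le N^{1-\Omega(1)}$. For arbitrary $U$, a scaling version uses $N^{2+o(1)}\log^2 U$ arithmetic operations.

The algorithm follows a steepest descent path in a product of infinite stars. We show that the path has few distinct slopes. We then show that an entire stretch of constant slope can be traversed with one set of Lagrange multipliers, although the variables change labels along the way.
\end{abstract}

\section{Introduction}
Let $D=\{0,1,\ldots,k\}$ with $k\ge 2$. For distinct non-zero labels $a,b$ put $a\sqcap b=a\sqcup b=0$. For all other pairs put $a\sqcap b=\min\{a,b\}$ and $a\sqcup b=\max\{a,b\}$. A function $g$ on $D^Q$ is {\em $k$-submodular}~\cite{HK} if
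\begin{equation}
g(x\sqcap x')+g(x\sqcup x')\le g(x)+g(x')\qquad\forall x,x'\in D^Q
\label{eq:ksub}
\end{equation}
where the operations act componentwise. For $k=2$ these are the {\em bisubmodular} functions. Our subject is the minimization of
\begin{equation}
f(x)=\sum_{Q\in\calQ}f_Q(x_Q)\qquad\quad x\in D^V
\label{eq:E}
\end{equation}
where $\calQ$ is a family of non-empty subsets of $V$ and each $f_Q:D^Q\to\mathbb Z$ is a $k$-submodular function given by its table. Throughout, $|Q|\le r$ for a constant $r$, and $O(\cdot)$ hides factors that depend only on $r$.

Kolmogorov~\cite{K12} showed that a sum of ordinary submodular terms can be minimized by a flow algorithm that works with one term at a time. For small terms his bound is quadratic in the size of the instance, up to a logarithmic factor. Axiotis et al.~\cite{AKMSV} later reduced that problem to polylogarithmically many maximum flows. Both methods use the fact that pushing flow adds a modular function to a term, so that the residual term is again submodular.

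This fact has no analogue for $k\ge 3$. A unary function that satisfies~\eqref{eq:ksub} with equality is then constant, so moving cost between terms can destroy $k$-submodularity. We show that flow methods apply nevertheless. Denote
$$
N=\sum_Q|Q|,\qquad U_Q=\max f_Q-\min f_Q,\qquad W=\sum_Q|Q|\,U_Q,\qquad \kappa=\min f-\sum_Q\min f_Q
$$
and let $U\ge 2$ be an upper bound on all $U_Q$, so that $W\le NU$. Let $\MF(N)\ge N$ be the time needed for a maximum flow in a graph with $O(N)$ arcs and integer capacities $O(N)$.

\begin{theorem}\label{th:main}
Suppose that the terms of~\eqref{eq:E} are integer-valued, $k$-submodular and of bounded arity. A minimizer of $f$ can be computed deterministically in phases, each taking
$$O\big(\MF(N)\log(NU)+N(k+1)^r\big)$$
operations. Each of the following bounds on the number of phases can be achieved:
\begin{itemize}
\item[(a)] $O(1+\sqrt{W\log N})$;
\item[(b)] $\kappa+1$;
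\item[(c)] $O(N\log U)$.
\end{itemize}
The numbers involved have $O(\log(NU))$ bits in (a) and (b), and $O(\log^2(NU))$ bits in (c).
\end{theorem}

Maximum flows can be computed deterministically with $\MF(N)=N^{1+o(1)}$~\cite{CKLPPS,BCKLPPSS}. For fixed $k$ and $U$, part (a) therefore gives $N^{3/2+o(1)}$ time. To our knowledge, this is the first subquadratic bound that holds for all $k$-submodular terms of bounded arity with $k\ge3$. Part (c) extends the bound of~\cite{K12} for small terms to $k$-submodular functions, up to a factor $N^{o(1)}\log U$. We do not obtain a subquadratic bound for arbitrary $U$.

\myparagraph{Applications}
Sums of $k$-submodular terms arise as relaxations of NP-hard labeling problems, with label $0$ meaning ``undecided''. They are used for computing partially optimal labelings in computer vision~\cite{GK} and for branching in parameterized algorithms~\cite{IWY}. In the latter setting the terms are non-negative and the optimum is small. Then $\kappa\le\min f$, and part (b) gives almost-linear time per unit of the optimum for fixed $k$ and polynomially bounded $U$. Problem~\eqref{eq:E} also appears as the local step in the minimization of strongly tree-submodular functions~\cite{K11,HK}.

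\myparagraph{Related work}
The basic linear programming relaxation solves~\eqref{eq:E} exactly~\cite{KTZ}. The bounds for general-purpose LP solvers such as~\cite{CLS} are at least quadratic in $N$. Faster methods are known for particular terms. Gridchyn and Kolmogorov~\cite{GK} treat the relaxation of the Potts model. Iwata, Wahlstr\"om and Yoshida~\cite{IWY} reduce sums of certain ``basic'' terms to a minimum cut, and Iwamasa~\cite{Iwamasa} shows that such network representations do not exist for all $k$-submodular functions. Iwata, Yamaguchi and Yoshida~\cite{IYY} give an augmenting path algorithm for relaxations of 0/1/all constraints. Their setting allows vertices of unbounded degree and is not contained in ours.

The closest technique is Hirai's dual descent algorithm for node-capacitated multiflows~\cite{H18}; see also~\cite{H15}. It perturbs the problem by positive edge costs, moves potentials on a tree, and finds each descent direction from a flow problem with bisubmodular constraints. Our links of positive length in section~\ref{sec:formulation} adapt that idea to arbitrary terms. The way we count phases goes back to Hopcroft and Karp~\cite{HopK}, and the monotonicity in Proposition~\ref{prop:geodesic} has a counterpart for L-convex functions~\cite{FMS}. The main new step is to traverse a whole phase in near-linear time once its multipliers are known (sections~\ref{sec:phase} and~\ref{sec:implementation}).

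\section{Problem formulation}\label{sec:formulation}
We may assume that $f_Q(0)=0$ for all $Q$, that every variable occurs in some term, and that $N\ge 2$ and $W\ge1$. Write $f^*=\min f$. Then $-W\le f^*\le 0$.

\myparagraph{Extension to stars}
Let $\TT$ consist of $k$ copies of the half-line $[0,\infty)$, called {\em rays}, glued at a common {\em center}. Let $d$ be the path metric of $\TT$. The {\em height} of a point is its distance from the center. For a finite set $P$ and $y,z\in\TT^P$ put $d_\infty(y,z)=\max_p d(y_p,z_p)$. We call $y$ {\em integral} if all its heights are integers.

For $\theta\ge0$ define the labeling $[y]_\theta\in D^P$ as follows. Its $p$-th component is $a$ if $y_p$ lies on ray $a$ at height greater than $\theta$, and $0$ otherwise. A function $g$ on $D^P$ with $g(0)=0$ has the extension
$$
\hat g(y)=\int_0^\infty g([y]_\theta)\,d\theta
$$
The labelings $[y]_\theta$ and $[z]_\theta$ differ at $p$ on a set of measure at most $d(y_p,z_p)$. Therefore
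\begin{equation}
|\hat g(y)-\hat g(z)|\le(\max g-\min g)\sum_p d(y_p,z_p)
\label{eq:Lip}
\end{equation}

\myparagraph{Relaxed problem}
As in~\cite{K12}, each term gets its own copies $Q^\star=\{Qi\:|\:i\in Q\}$ of its variables. Let $P$ be the set of all $N$ copies. For each $i\in V$ join the copies of $i$ by a rooted binary tree of depth at most $\log_2N$. The edges of these trees are called {\em links}. A copy lies on at most three links, and the two ends of a link belong to different terms.

Fix an even integer $R\ge2$. For $y\in\TT^P$ define
$$
F(y)=\sum_{Q\in\calQ}\hat f_Q(y_{Q^\star}),\qquad\quad
\Pi(y)=\sum_{\text{links }\{p,q\}}\max\{d(y_p,y_q)-R,\,0\}
$$
We call $y$ {\em feasible} if $\Pi(y)=0$. A link $\{p,q\}$ is {\em taut} if $d(y_p,y_q)=R$. At a taut link it only matters whether each end moves towards the other, stays, or moves away. These three options will make the local problem bisubmodular, whatever the value of $k$.

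\myparagraph{Convexity}
A {\em line} in $\TT$ is a union of two rays, identified with $\mathbb R$ so that the center is $0$. A {\em flat} in $\TT^P$ is a product of lines. Any two points lie in a common flat. A {\em root} is a vector of the form $\pm e_p$ or $\pm e_p\pm e_q$ with $p\ne q$.

\begin{definition}
A function $H:\TT^P\to\mathbb R$ is {\em root-convex} if on every flat it is convex, and affine on each cell of a finite arrangement of hyperplanes $\langle\alpha,y\rangle=c$ with $\alpha$ a root and $c\in\mathbb Z$. It is {\em evenly} root-convex if all offsets $c$ can be taken even.
\end{definition}

Both classes are closed under non-negative combinations. We need three examples.
\begin{itemize}
\item Each $\hat f_Q$ is evenly root-convex. On a flat it is the extension of a bisubmodular function, and such extensions are convex~\cite{Qi,BC}. By its definition it is linear wherever the signs of the coordinates and the order of their absolute values are fixed.
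\item $\Pi$ is evenly root-convex. On two lines with coordinates $\sigma,\sigma'$, the distance is $|\sigma-\sigma'|$, $\max\{|\sigma-\sigma'|,-\sigma-\sigma'\}$ or $|\sigma|+|\sigma'|$ up to sign changes, according to whether the lines share two, one or no rays. So each summand of $\Pi$ is a maximum of $0$ and functions $\pm\sigma\pm\sigma'-R$.
\item The function $y\mapsto d(y_p,z)$ is root-convex for a fixed integral point $z\in\TT$.
\end{itemize}

Let $y$ be integral. A {\em direction} $\delta$ at $y$ assigns to each $p$ either $0$ or a way of leaving $y_p$. There are $k$ such ways at the center and two (up and down) elsewhere. Treating them as non-zero labels defines $\sqcap$ and $\sqcup$ on directions. We write $\delta\preceq\delta'$ if $\delta\sqcap\delta'=\delta$.

For $s\in[0,1]$, the point $y+s\delta$ is obtained by moving each $y_p$ with $\delta_p\ne0$ by distance $s$. The segment from $y$ to $y+\delta/2$ crosses none of the hyperplanes in the definition. So the directional derivative of a root-convex function is
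$$
H'(y;\delta)=2\big(H(y+\delta/2)-H(y)\big)
$$
In particular, $\hat f_Q'(y;\delta)$ is an integer. Finally, for arbitrary $y,z$ let $y\toward_s z$ be the result of moving each $y_p$ towards $z_p$ by distance $\min\{s,d(y_p,z_p)\}$. The following properties are proved in Appendix A.

\begin{proposition}\label{prop:convex}
\begin{itemize}
\item[(a)] If $H$ is root-convex and $y$ is integral, then $H'(y;\cdot)$ satisfies~\eqref{eq:ksub}.
\item[(b)] Let $y$ be integral and $d_\infty(y,z)\le s$. There is a random direction $\delta$ at $y$ such that $H(z)\ge H(y)+s\,\mathbb E\,H'(y;\delta)$ for every root-convex $H$.
\item[(c)] If $H$ is root-convex, then $H(y\toward_sz)+H(z\toward_sy)\le H(y)+H(z)$ for all $y,z$ and $s\ge0$.
\end{itemize}
\end{proposition}

Part (c) with $H=\Pi$ shows that $y\toward_s z$ is feasible whenever $y$ and $z$ are.

Section~\ref{sec:path} defines the descent path and counts its slopes. Section~\ref{sec:phase} describes the path while the slope stays constant, and section~\ref{sec:implementation} turns this description into an algorithm. Large values of $U$ are treated in section~\ref{sec:scaling}.

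\section{Reduction to a parametric problem}\label{sec:path}
Fix a feasible point $y^0$ whose heights are even integers, and let $Y$ be its largest height. Except in section~\ref{sec:scaling}, we will use $R=2$ and put all copies of $y^0$ at the center. For $t\ge0$ define
$$
B_t=\{y\mbox{ feasible}\:|\:d_\infty(y,y^0)\le t\},\qquad\quad M(t)=\min_{y\in B_t}F(y)
$$
For integer $t$ we call $m_t=M(t+1)-M(t)$ the {\em slope} at time $t$.

Along a path in a tree, the distance to a fixed point first decreases at unit rate and then increases. Hence
\begin{equation}
d_\infty(z\toward_sy,\,y^0)\le\max\{d_\infty(z,y^0)-s,\;d_\infty(y,y^0)\}
\label{eq:ball}
\end{equation}
So if $y\in B_{t-s}$ and $z\in B_{t+s}$, then both $y\toward_sz$ and $z\toward_sy$ lie in $B_t$. Proposition~\ref{prop:convex}(c) gives
\begin{equation}
2M(t)\le M(t-s)+M(t+s)\qquad\quad 0\le s\le t
\label{eq:Mconvex}
\end{equation}

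A direction $\delta$ at a feasible integral point $y$ is {\em feasible} if $\Pi'(y;\delta)=0$. It is {\em steepest} if it minimizes $F'(y;\delta)$ among feasible directions. By Proposition~\ref{prop:convex}(a), applied first to $\Pi$ and then to $F$, steepest directions are closed under $\sqcap$ and $\sqcup$. Thus there is a least steepest direction with respect to $\preceq$.

\begin{proposition}\label{prop:step}
Let $t$ be an integer, let $y$ be an integral minimizer of $F$ on $B_t$, and let $\delta$ be the least steepest direction at $y$. Then $F'(y;\delta)=m_t$, the point $y+\delta$ minimizes $F$ on $B_{t+1}$, and each $\hat f_Q$ is affine on the segment from $y$ to $y+\delta$.
\end{proposition}
\begin{proof}
Let $z$ minimize $F$ on $B_{t+1/2}$. By~\eqref{eq:ball} we have $z\toward_{1/2}y\in B_t$, so Proposition~\ref{prop:convex}(c) gives $F(y\toward_{1/2}z)\le F(z)$. Apply Proposition~\ref{prop:convex}(b) to $y$ and $y\toward_{1/2}z$ with $s=1/2$. Taking $H=\Pi$ shows that the random direction is always feasible. Taking $H=F$ then shows that $F(y+\delta/2)\le F(z)$. Since $y+\delta/2\in B_{t+1/2}$, we get $F(y+\delta/2)=M(t+1/2)$.

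Call a copy {\em active} if its height has the parity of $t$. Split $\delta$ into its restrictions $\delta^A$ to the active copies and $\delta^I$ to the others, and work in a flat containing $y$ and $y+\delta$. A hyperplane through $y$ with a root normal and an even offset involves copies of one parity only. It is therefore parallel to $\delta^A$ or to $\delta^I$, and does not strictly separate them. Hence
$$H'(y;\delta)=H'(y;\delta^A)+H'(y;\delta^I)\qquad\quad H\in\{F,\Pi\}$$
In particular, both restrictions are feasible. Since $y^0$ has even heights, each inactive copy is within distance $t-1$ of its position in $y^0$. Thus $y+\delta^I/2\in B_t$ and $F'(y;\delta^I)\ge0$. It follows that $\delta^A$ is steepest, so $\delta=\delta^A$.

Now take any root $\alpha$ and even $c$. If $\alpha$ involves two moving copies, then $\langle\alpha,y\rangle-c$ is even and changes by at most $2$ between $y$ and $y+\delta$. Otherwise it is an integer that changes by at most $1$. In neither case does the segment cross the hyperplane, so $\Pi$ and all $\hat f_Q$ are affine on it. Therefore $y+\delta\in B_{t+1}$, and by~\eqref{eq:Mconvex}
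$$F(y+\delta)=2M(t+1/2)-M(t)\le M(t+1)$$
This gives the remaining claims.
\end{proof}

We can thus define the {\em descent path} by $y^{t+1}=y^t+\delta^t$, where $\delta^t$ is the least steepest direction at $y^t$. All its slopes are integers. Put
$$
E=RW\lceil\log_2N\rceil,\qquad\quad T=2YW+E+1
$$

\begin{proposition}\label{prop:slopes}
\begin{itemize}
\item[(a)] $m_0\le m_1\le\ldots\le f^*$ and $\sum_{t\ge0}(f^*-m_t)<T$. In particular, $m_T=f^*$.
\item[(b)] A minimizer of $f$ can be obtained from $y^T$ in $O(N\log N)$ time.
\end{itemize}
\end{proposition}
\begin{proof}
For $y\in B_t$ let $x\in\TT^V$ consist of the positions of the root copies. By~\eqref{eq:Lip}, $|F(y)-\hat f(x)|\le E$. All heights are at most $t+Y$, so $\hat f(x)\ge(t+Y)f^*$. This gives $M(t)\ge(t+Y)f^*-E$.

For $t\ge Y$, take a minimizer of $f$ and put all copies of each variable at height $t-Y$ on the ray of its label, or at the center for label $0$. This point lies in $B_t$, so $M(t)\le(t-Y)f^*$.

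The slopes are non-decreasing by~\eqref{eq:Mconvex}, and the upper bound on $M$ shows that none exceeds $f^*$. Since $M(0)\le YW$, for every integer $t$ we have
$$
\sum_{t'<t}(f^*-m_{t'})=tf^*-M(t)+M(0)\le 2YW+E
$$
This proves (a). For $y=y^T$ we have
$$
\int_0^{T+Y}f([x]_\theta)\,d\theta=\hat f(x)\le(T-Y)f^*+E<(T+Y)(f^*+1)
$$
So some labeling $[x]_\theta$ has value $f^*$. It is found by sorting the heights and changing one variable at a time.
\end{proof}

A {\em phase} is a maximal interval of times in $\{0,\ldots,T-1\}$ on which $m_t$ is constant. Suppose that $R=2$, $Y=0$ and there are $J$ phases. The differences $f^*-m_t$ take $J$ distinct non-negative integer values, so $J(J-1)/2\le E$. Furthermore, no link is taut at $y^0$, so $m_0=\sum_Q\min f_Q$. We conclude that
\begin{equation}
J=O(1+\sqrt{W\log N}),\qquad\quad J\le\kappa+1
\label{eq:phases}
\end{equation}
A phase may contain very many steps, so we cannot afford to perform them one by one.

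\section{Structure of a phase}\label{sec:phase}
We first show that a copy that has started to move does not stop or turn back during the phase.

\begin{proposition}\label{prop:geodesic}
If $m_{t+1}=m_t$ and $\delta^t_p\ne0$, then $\delta^{t+1}_p$ is non-zero and does not point to $y^t_p$.
\end{proposition}
\begin{proof}
Let $m=m_t$ and $z=y^{t+1}+\delta^{t+1}/2$. Then $z$ is feasible and $F(z)=M(t)+3m/2$. The point $y^t\toward_1z$ lies in $B_{t+1}$, so its value is at least $M(t)+m$. By Proposition~\ref{prop:convex}(c), the feasible point $z\toward_1y^t$ has value at most $M(t)+m/2$.

This point equals $y^t+\delta/2$, where $\delta_p=\delta^t_p$ if $d(y_p^t,z_p)=3/2$ and $\delta_p=0$ otherwise. Hence $\delta$ is steepest and $\delta\preceq\delta^t$. Since $\delta^t$ is the least steepest direction, $\delta=\delta^t$, which is the claim.
\end{proof}

Within a phase, therefore, a copy passes through the center at most once. To decide which ray it takes, and when other copies start to move, we use Lagrange multipliers.

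\myparagraph{Multipliers}
Let $e=\{p,q\}$ be taut at $y^t$. Define $u_{ep}(\delta_p)$ to be $-1$ if $\delta_p$ points to $y^t_q$, to be $0$ if $\delta_p=0$, and to be $+1$ otherwise. In the last case we say that $\delta_p$ points {\em away}. Put $u_e(\delta)=u_{ep}(\delta_p)+u_{eq}(\delta_q)$.

The length of $e$ at $y^t+s\delta$ is $R+s\,u_e(\delta)$ for $s\in[0,1]$. So $\delta$ is feasible if and only if $u_e(\delta)\le0$ for all taut links. For a vector $\tau\ge0$ indexed by links, define
$$
L^t_Q(\delta)=\hat f'_Q(y^t;\delta)+\sum_{p\in Q^\star}\;\sum_{\text{taut }e\ni p}\tau_e\,u_{ep}(\delta_p)
$$
This depends only on the restriction $\delta_Q$ of $\delta$ to $Q^\star$, and
\begin{equation}
F'(y^t;\delta)=\sum_QL^t_Q(\delta)-\sum_{\text{taut }e}\tau_e\,u_e(\delta)
\label{eq:Lagrange}
\end{equation}
Consequently $\sum_Q\min L^t_Q\le m_t$. We call $\tau$ {\em optimal at time $t$} if equality holds and $\tau$ vanishes on links that are not taut. In that case~\eqref{eq:Lagrange} implies
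\begin{equation}
L_Q^t(\delta^t)=\min L^t_Q\quad\forall Q,\qquad\quad u_e(\delta^t)=0\quad\mbox{whenever }\tau_e>0
\label{eq:CS}
\end{equation}

\begin{proposition}\label{prop:multipliers}
Given $y^t$ and $\eta\in(0,1)$, we can compute a vector $\tilde\tau\ge0$ such that $\|\tilde\tau-\tau\|_\infty\le\eta$ for some $\tau$ that is optimal at time $t$. This takes $O(\MF(N)\log(2W/\eta)+N(k+1)^r)$ operations.
\end{proposition}

Appendix B contains the proof. The next proposition shows that one such computation per phase is enough.

\begin{proposition}\label{prop:persist}
Let $\tau$ be optimal at time $t$. Then every link with $\tau_e>0$ is taut at $y^{t+1}$, and $\min L_Q^{t+1}\ge\min L_Q^t$ for every $Q$. If $m_{t+1}=m_t$, then all these inequalities are equalities and $\tau$ is optimal at time $t+1$.
\end{proposition}
\begin{proof}
The first claim follows from~\eqref{eq:CS}. Fix $Q$, put $\lambda=\min L_Q^t$, and consider the root-convex function
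$$
\Psi(z)=\hat f_Q(z_{Q^\star})+\sum_{p\in Q^\star}\;\sum_{e=\{p,q\}}\tau_e\,d(z_p,y^t_q)
$$
Clearly $\Psi'(y^t;\cdot)=L_Q^t$. If $\tau_e>0$, then $y_q^{t+1}$ is at distance $R\ge2$ from $y_p^{t+1}$ and at distance at most $1$ from $y_q^t$. So $y_q^t$ and $y_q^{t+1}$ lie in the same direction from $y_p^{t+1}$. This means that also $\Psi'(y^{t+1};\cdot)=L_Q^{t+1}$.

By Proposition~\ref{prop:step}, $\hat f_Q$ is affine between $y^t$ and $y^{t+1}$, and so are the distances to integral points. Thus~\eqref{eq:CS} gives $\Psi(y^{t+1})=\Psi(y^t)+\lambda$. For any direction $\delta$ at $y^{t+1}$, the point $z=y^{t+1}+\delta/2$ is within distance $3/2$ of $y^t$. By Proposition~\ref{prop:convex}(b), $\Psi(z)\ge\Psi(y^t)+3\lambda/2$. Hence
$$L_Q^{t+1}(\delta)=2\big(\Psi(z)-\Psi(y^{t+1})\big)\ge\lambda$$
The last claim follows from $m_t=\sum_Q\min L_Q^t\le\sum_Q\min L_Q^{t+1}\le m_{t+1}$.
\end{proof}

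\section{Efficient implementation}\label{sec:implementation}
The algorithm is summarized in Figure~\ref{fig:alg}. We use the tolerances
$$\eps=\frac1{(2r+11)N},\qquad\quad\eta=\frac{\eps}{6r}$$

\begin{figure}[t]
\centering
\framebox[156mm][l]{\begin{minipage}{150mm}
\begin{itemize}
\item[S0] Set $t:=0$.
\item[S1] Compute multipliers $\tilde\tau$ at $y^t$ by Proposition~\ref{prop:multipliers}. Store $\tilde\lambda_Q=\min\tilde L^t_Q$ for each $Q$.
\item[S2] While $t<T$ and rules R1--R3 produce a direction $\delta$ without failing, set $y^{t+1}:=y^t+\delta$ and $t:=t+1$.
\item[S3] If $t<T$, return to S1. Otherwise extract a minimizer from $y^T$ by Proposition~\ref{prop:slopes}.
\end{itemize}
\end{minipage}}
\caption{\it {\bf Descent algorithm.} Rules R1--R3 are given in section~\ref{sec:rules}. The loop in S2 is simulated as described in section~\ref{sec:events}.}
\label{fig:alg}
\end{figure}

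Consider a phase with slope $m$ that consists of the times $t_0,\ldots,t_1-1$. Let $\tilde\tau$ be the vector computed at time $t_0$, and let $\tau$ be an optimal vector within $\eta$ of it. The algorithm knows only $\tilde\tau$. We write $\tilde L^t_Q$ and $L^t_Q$ for the functions defined by these two vectors, and $\tilde\lambda_Q$, $\lambda_Q$ for their minima at time $t_0$. Thus $\sum_Q\lambda_Q=m$. By Proposition~\ref{prop:persist}, at all times $t_0\le t\le t_1$ we have $L_Q^t\ge\lambda_Q$, and all links with $\tau_e>0$ are taut.

\subsection{Finding the direction}\label{sec:rules}
Fix $t$ with $t_0\le t\le t_1$, and define
$$A_Q=\{\delta_Q\:|\:\tilde L^t_Q(\delta_Q)\le\tilde\lambda_Q+\eps\}$$
A term meets at most $3r$ links, so $|\tilde L^t_Q-L^t_Q|\le\eps/2$ and $|\tilde\lambda_Q-\lambda_Q|\le\eps/2$. Therefore
\begin{equation}
\{\delta_Q\:|\:L^t_Q(\delta_Q)=\lambda_Q\}\;\subseteq\;A_Q\;\subseteq\;\{\delta_Q\:|\:L^t_Q(\delta_Q)\le\lambda_Q+2\eps\}
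\label{eq:sandwich}
\end{equation}
Call a link {\em loaded} if $\tilde\tau_e>3\eps$. Loaded links have $\tau_e>2\eps$ and are taut. All other links have $\tau_e\le4\eps$.

A copy at the center has $k-1$ ways of pointing away from a link. For a loaded link, its own term rules out all of them but at most one.

\begin{proposition}\label{prop:unique}
Let $e=\{p,q\}$ be loaded, with $p\in Q^\star$. All elements of $A_Q$ whose $p$-th component points away from $y^t_q$ have the same $p$-th component.
\end{proposition}
\begin{proof}
Suppose that two such elements $\delta,\delta'$ differ at $p$. Every summand of $L_Q^t$ satisfies~\eqref{eq:ksub}, by Proposition~\ref{prop:convex}(a). The summand $\tau_eu_{ep}$ has value $\tau_e$ at $\delta$ and at $\delta'$, and value $0$ at their meet and join. Using~\eqref{eq:sandwich} we get
$$2\lambda_Q\le L^t_Q(\delta\sqcap\delta')+L^t_Q(\delta\sqcup\delta')\le2\lambda_Q+4\eps-2\tau_e$$
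This contradicts $\tau_e>2\eps$.
\end{proof}

We build $\delta$ as follows. At time $t_0$ start from $\delta=0$. At a later time, each copy that moved in the previous step and is not now at the center starts with the direction that continues its motion. All other copies start with $0$. Then apply the following rules until nothing changes.
\begin{itemize}
\item[R1] For a term $Q$, replace $\delta_Q$ by the meet of all $\delta'\in A_Q$ with $\delta'\succeq\delta_Q$. Fail if there is no such $\delta'$.
\item[R2] For a taut link $\{p,q\}$, if $\delta_p$ points away from $y^t_q$, require $\delta_q$ to point to $y^t_p$.
\item[R3] For a loaded link $\{p,q\}$, if $\delta_q$ points to $y^t_p$, require $\delta_p$ to be the direction given by Proposition~\ref{prop:unique}. Fail if there is no such direction.
\end{itemize}
Requiring a value sets a component that is currently $0$, and fails if the component already has a different non-zero value.

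\begin{proposition}\label{prop:rules}
If $m_t=m$, the rules produce $\delta^t$. Otherwise they fail.
\end{proposition}
\begin{proof}
Suppose that the rules terminate with $\delta$ without failing. By R2, $\delta$ is feasible. By R2 and R3, $u_e(\delta)=0$ on loaded links. By R1, each $\delta_Q$ is a meet of elements of $A_Q$. At most $r+1$ of these are needed: any one of them, and one more for each component that must be turned to $0$.

The function $L_Q^t-\lambda_Q$ is non-negative and satisfies~\eqref{eq:ksub}, so it is subadditive under meets. Thus~\eqref{eq:sandwich} gives $L_Q^t(\delta)\le\lambda_Q+2(r+1)\eps$. There are at most $N$ terms and at most $N$ links, so by~\eqref{eq:Lagrange}
$$
F'(y^t;\delta)\le m+2(r+1)\eps N+8\eps N<m+1
$$
The left-hand side is an integer, and it is at least $m_t\ge m$. So $m_t=m$ and $\delta$ is steepest.

Conversely, suppose that $m_t=m$. By Proposition~\ref{prop:geodesic}, the initial direction satisfies $\delta\preceq\delta^t$. By Proposition~\ref{prop:persist}, $\tau$ is optimal at time $t$ and $\min L_Q^t=\lambda_Q$. So~\eqref{eq:CS} and~\eqref{eq:sandwich} give $\delta^t_Q\in A_Q$ for all $Q$, and $u_e(\delta^t)=0$ on loaded links. It follows that no rule fails and each rule preserves $\delta\preceq\delta^t$. The result is steepest by the first part, and hence equals $\delta^t$.
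\end{proof}

\subsection{Skipping steps}\label{sec:events}
The {\em state} of a term $Q$ at time $t$ records three things:
\begin{itemize}
\item for each copy in $Q^\star$, its ray or the fact that it is at the center;
\item the order of the heights of these copies, including ties;
\item which links at these copies are taut, and in which directions they lead.
\end{itemize}
The state determines $\tilde L^t_Q$ and $A_Q$. Suppose that the state of $Q$ is the same at times $t-1$ and $t$. Then no copy of $Q$ has entered or left the center, the initial value of $\delta_Q$ is $\delta_Q^{t-1}$, and R1 is already satisfied at $Q$. Likewise, R2 and R3 are already satisfied at a link if neither of its two terms has changed state.

It therefore suffices to check the terms that have changed state, together with their links. Whenever a rule sets a component $\delta_p$, we also check the term and the links of $p$. If no state has changed, there is nothing to check.

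By Proposition~\ref{prop:geodesic}, the trajectory of a copy during the phase has at most three pieces: it rests, moves down, and moves up. Heights, differences of heights and lengths of links are thus piecewise linear in time with $O(1)$ pieces. Hence each term changes state $O(1)$ times. Each component $\delta_p$ is set at most twice before time $t_1$, namely when the copy starts to move and when it passes the center, and at most once more at time $t_1$. So there are $O(N)$ checks in the phase. Each takes $O((k+1)^r)$ time by enumeration.

For each copy we store its current direction, with the time and position at which that direction was set. For each term we keep in a priority queue the next integer time at which its state would change if all copies kept their directions, with those moving down stopping at the center. This time is computed in $O(1)$ operations. It is recomputed when the state changes, and when a direction is set or reset for a copy of the term or for a copy linked to one. Step S2 then jumps from one such time to the next, stopping at $T$, and takes $O(N(k+1)^r+N\log N)$ operations in total.

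Together with Proposition~\ref{prop:multipliers}, this gives the cost of a phase stated in Theorem~\ref{th:main}. Parts (a) and (b) of the theorem now follow from~\eqref{eq:phases}.

\section{Capacity scaling algorithm}\label{sec:scaling}
For part (c) we round the terms, adapting the construction of Iwata~\cite{Iwata97} that is used in~\cite{K12}. Put $f_Q^1=f_Q$. For $\Delta=2,4,8,\ldots$ put
$$
f_Q^\Delta(x)=\lfloor f_Q(x)/\Delta\rfloor+b(x),\qquad\quad b(x)=|x|\,(2|Q|-|x|)
$$
where $|x|$ is the number of non-zero components of $x$.

\begin{proposition}
Each $f_Q^\Delta$ is $k$-submodular.
\end{proposition}
\begin{proof}
If $x\preceq x'$ or $x'\preceq x$, then~\eqref{eq:ksub} is trivial. The rounded part violates~\eqref{eq:ksub} by an integer smaller than $2$. So it is enough to show that $b$ satisfies~\eqref{eq:ksub} strictly for all other pairs.

The supports of $x\sqcap x'$ and $x\sqcup x'$ are the intersection and the union of the two supports, with the positions of conflicting non-zero labels removed. As a function of $|x|$, $b$ is strictly increasing and strictly concave on $\{0,\ldots,|Q|\}$. If there is a conflict, strictness follows from monotonicity. If there is none, the supports are not nested and strictness follows from concavity.
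\end{proof}

We run the descent algorithm on $f^\Delta=\sum_Qf_Q^\Delta$ for $\Delta=2^{\lceil\log_2U\rceil},\ldots,2,1$. In each run $W$ is the corresponding parameter of $f^\Delta$, or $1$ if that is zero. The first run starts at the center with $R=2$. Its terms have values $O(1)$, so it has $O(N)$ phases.

Each later run starts from the last point of the previous run, with all heights and $R$ doubled. This point is feasible and has even heights. Doubling changes neither the feasible directions nor the directional derivatives of the extensions. By Proposition~\ref{prop:slopes}(a), the steepest slope there for the previous terms is $\min f^{2\Delta}$. We have $|f_Q^\Delta-2f_Q^{2\Delta}|=O(1)$, so by~\eqref{eq:Lip} the first slope of the new run satisfies
$$
m_0\ge2\min f^{2\Delta}-O(N)\ge\min f^\Delta-O(N)
$$
Slopes are non-decreasing integers bounded by $\min f^\Delta$, so this run also has $O(N)$ phases. There are $O(\log U)$ runs, and each increases the bit length of the heights by $O(\log(NU))$. This completes the proof of Theorem~\ref{th:main}.

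\section{Conclusions and future work}
We have shown that sums of $k$-submodular terms of bounded arity can be minimized through maximum flows, in subquadratic time when $k$ is fixed and the values are small integers. Residual terms do not have to be $k$-submodular for this. It is enough to keep one multiplier per link, and to let the positions of the copies determine the labels on which it acts.

Three questions remain. First, our bound for large $U$ is quadratic, and it would be interesting to obtain the exponent $3/2$ with a polylogarithmic dependence on $U$. Second, we know of no obstacle to an almost-linear bound, but our method recomputes the multipliers after every change of slope. Third, the reduction uses the fact that $\TT$ is one-dimensional. It does not cover other classes solved by the basic LP relaxation, such as submodular functions on non-distributive lattices.

\section*{Appendix A: Proof of proposition~\ref{prop:convex}}
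A {\em chamber} in $\mathbb R^P$ is a closed cone obtained by fixing the signs of the coordinates and the order of their absolute values. No root takes both a positive and a negative value on a chamber. So in any flat, the directional derivative of a root-convex function is sublinear, and it is linear on each chamber.

\myparagraph{Proof of part (a)}
Choose a flat containing $y$, $y+\delta$ and $y+\delta'$. In it, directions are vectors in $\{-1,0,1\}^P$. The vectors $\delta\sqcap\delta'$ and $\delta\sqcup\delta'$ lie in a common chamber, and their sum is $\delta+\delta'$. Hence
$$
H'(y;\delta\sqcap\delta')+H'(y;\delta\sqcup\delta')=H'(y;\delta+\delta')\le H'(y;\delta)+H'(y;\delta')
$$

\myparagraph{Proof of part (b)}
Assume $s>0$, and put $v=(z-y)/s$ in a flat containing $y$ and $z$. Draw $\theta$ uniformly from $[0,1]$. Let $\delta_p$ be the sign of $v_p$ if $|v_p|>\theta$, and $0$ otherwise. All these vectors lie in one chamber, and their mean is $v$. By convexity,
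$$H(z)\ge H(y)+sH'(y;v)=H(y)+s\,\mathbb E\,H'(y;\delta)$$

\myparagraph{Proof of part (c)}
This is a form of translation submodularity; compare~\cite{K11,H15}. In a flat containing $y$ and $z$, let $a$ be the vector $z-y$ with each component truncated to $[-s,s]$, and let $b=z-y-a$. Then $y\toward_sz=y+a$ and $z\toward_sy=y+b$. Both $a$ and $b$ lie in any chamber containing $z-y$, so $\langle\alpha,a\rangle\langle\alpha,b\rangle\ge0$ for every root $\alpha$.

The gradient of $H$ is constant on each cell. When a facet with normal $\alpha$ is crossed in the direction of $\alpha$, the gradient jumps by a multiple of $\alpha$, and this multiple is non-negative by convexity. Let $\tilde H$ be the convolution of $H$ with a smooth probability density of small support. At every point its Hessian is then a non-negative combination of the matrices $\alpha\alpha^{\sf T}$. Therefore
$$
\tilde H(z)-\tilde H(y+a)-\tilde H(y+b)+\tilde H(y)=\int_0^1\!\!\int_0^1a^{\sf T}\,\nabla^2\tilde H(y+\sigma a+\sigma'b)\,b\;d\sigma\,d\sigma'\ge0
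$$
Shrinking the support gives the claim for $H$.

\section*{Appendix B: Proof of proposition~\ref{prop:multipliers}}
We write the steepest direction problem as a sum of bisubmodular terms. We then repeatedly approximate the residual terms by graphs, as is done for submodular terms in~\cite{DDSSS,AKMSV}.

\myparagraph{Bisubmodular formulation}
A taut link $e=\{p,q\}$ has two {\em ends}, $ep$ and $eq$. We call them {\em mates}, and write $\bar v$ for the mate of an end $v$. An {\em assignment} $w$ gives each end a value $w_v\in\{-1,0,1\}$, with $w_{\bar v}=-w_v$. The operations $\sqcap,\sqcup$ and the order $\preceq$ apply to assignments, with $-1$ and $1$ as the non-zero labels.

Let $J_Q$ be the set of ends $ep$ with $p\in Q^\star$. It has at most $3r$ elements and contains no two mates. Define
$$
h_Q(w)=\min\{\hat f_Q'(y^t;\delta_Q)\:|\:u_{ep}(\delta_p)\le w_{ep}\;\;\forall ep\in J_Q\}
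$$
with value $+\infty$ if there is no such $\delta_Q$. The tables of all $h_Q$ can be computed in $O(N(k+1)^r)$ time. A direction is feasible exactly when it satisfies all these constraints for some assignment. Hence $\min_w\sum_Qh_Q(w)=m_t$.

Each $h_Q$ satisfies~\eqref{eq:ksub}. By Proposition~\ref{prop:convex}(a), it suffices to check that the relation $u_{ep}(\delta_p)\le w_{ep}$ is closed under $\sqcap$ and $\sqcup$. The relation says two things: if $\delta_p$ points away then $w_{ep}=1$, and if $w_{ep}=-1$ then $\delta_p$ points to $y_q^t$. Closure under $\sqcap$ is immediate. For $\sqcup$ there are two cases.
\begin{itemize}
\item If a join of two directions points away, then one of them points away and the other is equal to it or zero. The two values are then $1$ and at least $0$, and their join is $1$.
\item If a join of two values is $-1$, then one of them is $-1$ and the other is at most $0$. One direction then points to $y_q^t$ and the other is equal to it or zero, so their join points to $y_q^t$.
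\end{itemize}

For a real vector $\tau$ supported on the taut links, define
$$
\lambda_Q(\tau)=\min_w\Big[h_Q(w)+\sum_{ep\in J_Q}\tau_ew_{ep}\Big],\qquad
\bar h_Q(w)=h_Q(w)+\sum_{ep\in J_Q}\tau_ew_{ep}-\lambda_Q(\tau)
$$
If $\tau\ge0$, then $\lambda_Q(\tau)=\min L_Q^t$. If $\tau_e<0$, the minimum is attained with $w_{ep}=1$, so replacing $\tau_e$ by $0$ does not decrease it. The linear parts cancel in the sum over $Q$, so the {\em gap} of $\tau$ is
$$
\gamma=m_t-\sum_Q\lambda_Q(\tau)=\min_w\sum_Q\bar h_Q(w)\ge0
$$

\myparagraph{Exchange capacities}
Add a source $v_0$ and a sink $\bar v_0$, with $w_{v_0}=1$ and $w_{\bar v_0}=-1$ in every assignment. Let $K_Q$ consist of the ends in $J_Q$, their mates, $v_0$ and $\bar v_0$. Thus $|K_Q|\le n_0=6r+2$. For distinct $v,v'\in K_Q$ put
$$
\bar c_{Qvv'}=\min\{\bar h_Q(w)\:|\:w_v>w_{v'}\}
$$
Note that $\bar c_{Qvv'}=\bar c_{Q\bar v'\bar v}$. We claim that for every assignment $w$,
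\begin{equation}
\bar h_Q(w)\le n_0^2\,c\qquad\mbox{where }c=\max\{\bar c_{Qvv'}\:|\:w_v>w_{v'}\}
\label{eq:approx}
\end{equation}
This is a quantitative version of the description of $\sqcap,\sqcup$-closed families by bidirected graphs; see~\cite{AF}.

To prove it, assume $c<\infty$ and $J_Q\ne\varnothing$, and restrict all assignments to $K_Q$. Call $x$ {\em cheap} if $\bar h_Q(x)\le c$. Whenever $w_v>w_{v'}$, there is a cheap $x$ with $x_v>x_{v'}$. The function $\bar h_Q$ is non-negative and satisfies~\eqref{eq:ksub}, so it is subadditive under both operations. It is thus enough to express $w$ using at most $2|J_Q|^2\le n_0^2$ cheap assignments, counted with repetition.

If $w$ is zero on all ends, then for each end $v$ there is a cheap $x$ with $x_v<x_{v_0}=1$. The meet of these $2|J_Q|$ assignments is $w$.

Otherwise take an end $v$ with $w_v=1$, and a cheap $x$ with $x_v>x_{\bar v}$, that is, $x_v=1$. For each end $v'$ with $x_{v'}=1$ and $w_{v'}<1$, take a cheap $x'$ with $x'_v>x'_{v'}$. If $x'_v=1$, form $x\sqcap x'$. If not, then $x'_v=0$ and $x'_{v'}=-1$, and we form $x\sqcup x'$. In both cases the result is $1$ at $v$ and $0$ at $v'$. The meet $z^v$ of $x$ and all these results satisfies $z^v_v=1$ and $z^v\preceq w$, and it uses at most $2|J_Q|$ cheap assignments. The join of the at most $|J_Q|$ assignments $z^v$ is $w$. This proves~\eqref{eq:approx}.

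\myparagraph{One round}
Suppose that we know a bound $\Gamma\ge\gamma$, and put $C=2n_0^4$. Build a graph on all ends, $v_0$ and $\bar v_0$. For each $Q$ and distinct $v,v'\in K_Q$, it has an arc $(v,v')$ of capacity $\min\{\bar c_{Qvv'},\Gamma\}/(2n_0^2)$. There are $O(N)$ arcs.

A cut $S$ with $v_0\in S$ and $\bar v_0\notin S$ defines the assignment $w_v=[v\in S]-[\bar v\in S]$. If $w_v>w_{v'}$, then one of the arcs $(v,v')$ and $(\bar v',\bar v)$ leaves $S$. By~\eqref{eq:approx}, the cut has capacity at least
$$\sum_Q\min\{\bar h_Q(w),\Gamma\}/C\ge\gamma/C$$
Round the capacities down to multiples of a power of two of order $\Gamma/N$, chosen so that the total loss is at most $\Gamma/(2C)$. In this unit they are integers of size $O(N)$. Compute an integral maximum flow $\varphi$. Its value $\nu$ is at least $\gamma/C-\Gamma/(2C)$.

Using $w_{\bar v}=-w_v$ and $w_{v_0}=1$, write
$$
\ell_Q(w)=\sum_{v\ne v'\in K_Q}\varphi_{Qvv'}(w_v-w_{v'})=a_Q+\sum_{ep\in J_Q}b_{ep}w_{ep}
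$$
Each positive summand of the first sum is at most $\bar h_Q(w)/n_0^2$, so $\ell_Q\le\bar h_Q$. By flow conservation, $\sum_Q\ell_Q(w)=2\nu$ for all $w$. Hence $\sum_Qa_Q=2\nu$, and $b_{ep}=b_{eq}$ for every taut link $e=\{p,q\}$.

Now set $\tau_e:=\tau_e-b_{ep}$. The function minimized in the definition of $\lambda_Q$ becomes the old value of $\lambda_Q$ plus $\bar h_Q-\ell_Q+a_Q$. So $\lambda_Q$ increases by at least $a_Q$, and the new gap is at most
$$
\gamma-2\nu\le(1-2/C)\gamma+\Gamma/C\le(1-1/C)\Gamma
$$
Each component of $\tau$ changes by $O(\Gamma)$.

\myparagraph{Convergence}
For $\tau=0$ the gap is at most $W$, by~\eqref{eq:Lip} and $m_t\le0$. Start there, and use $\Gamma_j=(1-1/C)^jW$ in round $j$. If the rounds were continued forever, the vectors would converge to a limit with gap zero. After $j$ rounds we are within $O(\Gamma_j)$ of this limit in every component.

Replace negative components by zero, both in the current vector and in the limit. The limit becomes an optimal vector, and the distance between the two does not increase. So $O(\log(2W/\eta))$ rounds suffice. Each consists of one maximum flow and $O(N)$ further operations.

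\end{document}
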